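\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\xh}{\hat{x}}
\newcommand{\dg}{\deg(\hat{\mathbf{x}})}
\newcommand{\err}{\mathcal{E}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{The limits of barycentric interpolation with simplified weights at floating point nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At the $n+1$ Chebyshev points of the second kind, the barycentric formulae with weights $1/2,-1,1,\dots,\pm1/2$ reproduce all polynomials of degree $n$. We ask how much of this survives for the best floating point nodes, sorted and with end points $\pm1$. In binary or decimal arithmetic of any precision, the second formula is exact at most up to degree $D(n)=2+\lfloor\log_3n\rfloor+\lfloor\log_3(n/2)\rfloor$. For all $n$ outside a set of density zero this degree is attained, by nodes with $O(\log^3n)$ bits which lie within any fixed power of $1/n$ of the Chebyshev points. For the first formula we prove a lower bound on the error which covers all nodes sufficiently close to these points. For $n=10^6$, any double precision nodes within $2^{-49}$ of them give an error of at least $2\times10^{-6}$ for the constant function $1$.
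\end{abstract}

\section{Introduction}

Salzer \cite{SALZER} observed in 1972 that polynomial interpolation at the Chebyshev points of the second kind, $x_i=-\cos(i\pi/n)$, needs only the {\it simplified weights}
\begin{equation}\label{gamma}
\gamma_0:=1/2,\qquad \gamma_n:=(-1)^n/2,\qquad \gamma_i:=(-1)^i\quad\text{for }0<i<n .
\end{equation}
These weights can be combined with any nodes
\begin{equation}\label{sorted}
-1=\xh_0<\xh_1<\dots<\xh_{n-1}<\xh_n=1
\end{equation}
in the {\it second barycentric formula}
\begin{equation}\label{second}
b_n(t;f):=\frac1{q(t)}\sum_{i=0}^n\frac{\gamma_if(\xh_i)}{t-\xh_i},
\qquad\text{where}\qquad q(t):=\sum_{i=0}^n\frac{\gamma_i}{t-\xh_i}.
\end{equation}
The result is a rational interpolant without poles in $[-1,1]$, which goes back to Berrut \cite{BERRUT}. Let us call {\it degree} of the nodes, and denote by $\dg$, the largest $d$ such that $b_n(\cdot\,;f)=f$ for all polynomials $f$ of degree at most $d$. The Chebyshev points have degree $n$.

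For $n\geq4$ the point $x_1$ is irrational \cite{NIVEN}, so floating point arithmetic forces us to use other nodes. Mascarenhas \cite{MASC} pointed out that the rounded points no longer match the simplified weights, and that the mismatch causes errors of order $n^2\epsilon$ in the first barycentric formula, where $\epsilon$ is the machine precision. His article also shows that it can pay to round in an unusual way: by adjusting the last two bits of the nodes he obtained a backward stable evaluation of \eqref{second}. Taken together, these observations suggest a question.
\begin{quote}
How well can floating point nodes match the simplified weights, if we choose them for this purpose?
\end{quote}

For the second formula we measure the match by the degree. The main obstacle turns out to be the radix. Whatever the precision, binary nodes have degree at most
\begin{equation}\label{D}
D(n):=2+\lfloor\log_3n\rfloor+\lfloor\log_3(n/2)\rfloor ,
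\end{equation}
which is $25$ for $n=10^6$. Our main theorem shows that, given enough bits, $D(n)$ is the exact answer for all $n$ outside a set of density zero, and that it is attained very close to the Chebyshev points. For the first formula we measure the match by the error at the nodes. We show that no choice of the last few bits removes the error of order $n^2\epsilon$, unless $x_1$ happens to be unusually close to a floating point number.

The literature on barycentric formulae takes the nodes as given. Higham \cite{HIGHAM} uses weights computed from the stored nodes. Mascarenhas and Camargo \cite{MC_BACK,MC_NODES} bound the mismatch from above, and give experimental evidence that their bounds have the right order for the usual rounding.

The results closest to ours concern sequences of signs with vanishing moments. Translated to our setting, Prouhet's construction \cite{PROUHET} gives binary nodes of degree $d$ with $n=\lceil2^d/3\rceil$. Products of an example by Stong, reported in \cite{BGPW}, improve this to $n=O(2^{51d/52})$. Freiman and Litsyn \cite{FL} count such sequences when the order is fixed and the length is large, without prescribing the number or the position of the sign changes. We show that the least $n$ has order $3^{d/2}$, and we find the constant factor. Our upper bound on the degree is a short adaptation of Boyd's argument with roots of unity \cite{BOYD}; see also \cite[Proposition 4.3]{BGPW}. Most of our work goes into attaining it.

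Section \ref{secSecond} is about the second formula, section \ref{secFirst} is about the first one, and section \ref{secEnd} lists what remains open. The proofs are in appendix \ref{apProofs}. Throughout the article the formulae are evaluated in exact arithmetic, so the effects we describe come from the nodes alone.

\section{The degree of the second formula}\label{secSecond}

We begin with examples. They are easy to check with the following standard criterion (compare \cite{BM}).

\begin{lem}\label{lemMoments}
Nodes as in \eqref{sorted} have degree at least $d$ if and only if
\begin{equation}\label{moments}
\sum_{i=0}^n\gamma_i\,\xh_i^{\,k}=0\qquad\text{for }0\leq k<d .
\end{equation}
Moreover, the polynomial denominator $q(t)\prod_i(t-\xh_i)$ of $b_n$ has degree $n-\dg$.
\end{lem}

For $n=1,2,3$ the Chebyshev points belong to $\{0,\pm1/2,\pm1\}$ and need no rounding. Degree $4$ is attained by the seven nodes $0,\pm1/4,\pm3/4,\pm1$. These examples are instances of Prouhet's construction. We split $[-1,1]$ in $2^{d-1}$ equal cells, label them with the Thue--Morse signs $+--+-++-\cdots$, and place the interior nodes where the sign changes. Table \ref{tabSmall} compares the resulting $n$ with the numbers
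\begin{equation}\label{nd}
n_{2e+1}:=3^e\qquad\text{and}\qquad n_{2e+2}:=2\times3^e,\qquad e=0,1,2,\dots
\end{equation}
Note that $D(n)$ is the largest $d$ with $n_d\leq n$.

\begin{table}[ht]
\centering
\caption{Values of $n$ associated with the degree $d$.}\label{tabSmall}
\begin{tabular}{l|rrrrrrrrr}
\hline\hline
$d$ & 1&2&3&4&5&6&7&13&25\\
\hline
Exact Chebyshev points & 1&2&3&4&5&6&7&13&25\\
Threshold $n_d$ & 1&2&3&6&9&18&27&729&531441\\
Prouhet's nodes & 1&2&3&6&11&22&43&2731&11184811
\end{tabular}
\end{table}

The theorems below show that Prouhet's $n$ is the least possible for binary nodes when $d\leq5$, and that for large $d$ the least $n$ is asymptotic to $n_d$.

\subsection{Formal results on the degree}

The first theorem covers binary and decimal floating point numbers, with any precision and any exponent range. The nodes do not need to be near the Chebyshev points.

\begin{thm}\label{thmUpper}
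If the nodes in \eqref{sorted} are rational numbers whose denominators are not divisible by $3$, then $\dg\leq D(n)$. Equivalently, $\dg\geq d\geq1$ implies $n\geq n_d$.
\end{thm}

By Lemma \ref{lemMoments}, any rounding therefore replaces the constant denominator of Salzer's interpolant by one of degree at least $n-D(n)$. This does not make $b_n$ inaccurate, and with the usual rounding it approximates smooth functions very well \cite{MASC,MC_NODES}. The theorem limits the identities which $b_n$ can satisfy exactly.

The next theorem is our main result. It says that a little more than $n_d$ nodes suffice, even when their positions are prescribed to high accuracy.

\begin{thm}\label{thmMain}
For each integer $r\geq3$ there are constants $d_0$ and $C$, depending only on $r$, with the following property. If $d\geq d_0$ and
\begin{equation}\label{range}
n_d+31\,d^2\,3^{d/6}\leq n\leq3n_d ,
\end{equation}
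then there are an integer $p\leq C\log^3n$ and nodes as in \eqref{sorted} such that
\[
\dg\geq d,\qquad 2^p\xh_i\in\Z\qquad\text{and}\qquad|\xh_i-x_i|\leq n^{-r}\quad\text{for all }i .
\]
\end{thm}

These nodes are binary floating point numbers with $p$ bits, and so they are also decimal fractions. They are not roundings in the usual sense, because $n^{-r}$ is much larger than $2^{-p}$.

The extra term in \eqref{range} has order $n^{1/3}\log^2n$. The exponent $1/3$ cannot be lowered:

\begin{thm}\label{thmWindow}
Under the hypothesis of Theorem \ref{thmUpper}, if $d\equiv5\pmod 6$ and $\dg\geq d$ then $n\geq n_d+3^{(d-2)/6}$.
\end{thm}

For $d=5$ this gives $n\geq11$, which is Prouhet's value. The three theorems combine as follows.

\begin{cor}\label{corMain}
Let $D^*(n)$ be the largest degree of nodes as in \eqref{sorted} which are binary floating point numbers of unrestricted precision. Then $D(n)-1\leq D^*(n)\leq D(n)$ for all large $n$. For large $X$, the number of $n\leq X$ with $D^*(n)\neq D(n)$ lies between $cX^{1/3}$ and $c'X^{1/3}\log^2X$, where $c$ and $c'$ are positive constants. The same holds for decimal numbers.
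\end{cor}

The equations \eqref{moments} also occur in quantum control. After an affine change of variable they define Uhrig's sequence of $n-1$ decoupling pulses \cite{UHRIG}, and Walsh sequences \cite{HAYES} solve them on a binary clock with Prouhet's nodes. Theorems \ref{thmUpper} and \ref{thmMain} show that on an arbitrarily fine binary clock the least number of pulses solving \eqref{moments} is $(1+o(1))\,n_d$.

\section{Rounding does not repair the first formula}\label{secFirst}

With the simplified weights, the first barycentric formula is the polynomial
\begin{equation}\label{first}
a_n(t;f):=(-1)^n\,\frac{2^{n-1}}n\,\prod_{i=0}^n(t-\xh_i)\ \sum_{i=0}^n\frac{\gamma_if(\xh_i)}{t-\xh_i}.
\end{equation}
Its value at $\xh_k$ is $f(\xh_k)\gamma_k/\nu_k$, where
\[
\nu_k:=(-1)^n\frac{n}{2^{n-1}\prod_{j\neq k}(\xh_k-\xh_j)}
\]
is the weight that the node $\xh_k$ really calls for. Hence the largest relative error at the nodes is
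\[
\err:=\max_{0\leq k\leq n}|\gamma_k/\nu_k-1| .
\]
For $f=1$, the maximum error of \eqref{first} in $[-1,1]$ is at least $\err$.

Let $\delta:=\max_i|\xh_i-x_i|$. Lemma 3 in \cite{MC_NODES} gives $\err\leq2.47\,n^2\delta$ for $10\leq n\leq2\times10^6$ and $\delta\leq4.6\times10^{-16}$. In \cite{MASC}, errors of this order are explained by treating the $\xh_i-x_i$ as independent random variables. That explanation leaves open whether coordinated roundings could cancel each other. The next theorem shows that they cannot: to first order, the other nodes are unable to compensate for the error in $\xh_1$.

\begin{thm}\label{thmFirst}
If $n\geq50$ and the nodes in \eqref{sorted} satisfy $n^2\delta\leq0.01$, then
\begin{equation}\label{firstBound}
\err\geq\frac{n^2\,|\xh_1-x_1|}{13}-\frac{n^4\delta^2}{37}.
\end{equation}
\end{thm}

The double precision numbers near $x_1$ are multiples of $2^{-53}$. We can thus evaluate \eqref{firstBound} without knowing how the nodes were rounded. Table \ref{tabFirst} does this for all roundings with $\delta\leq2^{-49}$, which is sixteen units in the last place of $\xh_1$.

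\begin{table}[ht]
\centering
\caption{Lower bounds on $\err$ for all double precision nodes with $\delta\leq2^{-49}$.}\label{tabFirst}
\begin{tabular}{c|ccc}
\hline\hline
$n$ & Distance from & Lower bound & Error measured in \cite[Table 5]{MASC}\\
 & $2^{53}x_1$ to $\Z$ & from \eqref{firstBound} & for $\sin t$, usual rounding\\
\hline
$10^3$ & $0.423$ & $3.6\times10^{-12}$ & $7.3\times10^{-12}$\\
$10^4$ & $0.374$ & $3.1\times10^{-10}$ & $5.2\times10^{-10}$\\
$10^5$ & $0.330$ & $2.8\times10^{-8}$ & $8.7\times10^{-8}$\\
$10^6$ & $0.253$ & $2.0\times10^{-6}$ & $6.0\times10^{-6}$
\end{tabular}
\end{table}

The measured errors exceed our bounds by factors of about three or less. For these $n$ there is little to gain from a better choice of the last bits.

The same happens in higher precision. For fixed $n\geq50$ the binary expansion of $x_1$ is not eventually constant. Therefore the distance from $2^px_1$ to $\Z$ is at least $1/4$ for infinitely many $p$. Given $K$, if such a $p$ is large then \eqref{firstBound} gives $\err\geq n^22^{-p}/53$ for all nodes with $p$ bits and $\delta\leq K2^{-p}$.

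\section{Conclusions and open problems}\label{secEnd}

The exactness of the second formula at binary nodes is governed by the prime $3$, and we have found its optimal degree for all $n$ outside a thin set. For the first formula, the distance from $x_1$ to the floating point numbers forces an error which small changes in the other nodes cannot remove.

Three questions remain. Theorem \ref{thmMain} is asymptotic and does not tell us whether degree $25$ is attained for $n=10^6$ in double precision; more generally, we do not know whether $O(\log n)$ bits suffice in that theorem. We have not located the least $n$ inside the window between $n_d$ and $n_d+31d^23^{d/6}$. Finally, Theorem \ref{thmFirst} says nothing about nodes which are far from the Chebyshev points.

\appendix

\section{Proofs}\label{apProofs}

\subsection{Notation}

Laurent polynomials have integer coefficients, and $\|F\|$ is the sum of the absolute values of the coefficients of $F$. We set $0^0=1$. The coefficient of $(z-1)^k$ in the Taylor series of $F=\sum_mF_mz^m$ is $\sum_mF_m\binom mk$. Thus $(z-1)^d$ divides $F$ if and only if $\sum_mF_mm^k=0$ for $0\leq k<d$.

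We write rational nodes as $\xh_i=m_i/N$ with integers $m_i$ and $N>0$, so that $m_0=-N$ and $m_n=N$. We define
\[
S_k:=\sum_{i=0}^n2\gamma_i\,m_i^k\qquad\text{and}\qquad F(z):=\sum_{i=0}^n2\gamma_i\,z^{m_i}.
\]
We always have $S_0=0$ and $\sum_i|2\gamma_i|=2n$. By Lemma \ref{lemMoments},
\begin{equation}\label{equiv}
\dg\geq d\iff S_1=\dots=S_{d-1}=0\iff(z-1)^d\text{ divides }F .
\end{equation}
Finally, the identity $(z-1)^3=(z^3-1)-3z(z-1)$ yields
\begin{equation}\label{cube}
(z-1)^{2e+j}\equiv(-3z)^e(z-1)^j\pmod{z^3-1}\qquad\text{for }e\geq0\text{ and }j=1,2 .
\end{equation}

\subsection{An overview of the proof of Theorem \ref{thmMain}}

We must solve $S_1=\dots=S_{d-1}=0$ with integers $m_i$ close to $Nx_i$. As in the Hilbert--Kamke problem, the equations have to be solvable in the real numbers and modulo every prime power, and one small prime decides how many unknowns are needed. In that problem the prime is $2$, as shown by Arkhipov \cite{ARKHIPOV}. Similar arithmetic restrictions govern rational designs \cite{MSS}.

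We do not use the circle method to pass from these conditions to an exact solution. Instead, we reserve $n^{o(1)}$ nodes and group them in {\it switches}. A switch has two states. Turning it on leaves $S_1,\dots,S_{k-1}$ unchanged and adds a prescribed number to $S_k$. We place the other nodes so that all the $S_k$ are small and divisible by a certain integer $M$. The switches then cancel $S_1,S_2,\dots$ in turn, one binary digit at a time.

The switches are made from equal sums of powers, in the spirit of Wright's work \cite{WRIGHT_A,WRIGHT_B}, from which we also take the counting argument in the next lemma.

\begin{lem}\label{lemProuhet}
There are integers $L_h$, with $\log L_h=o(h)$ as $h\to\infty$, such that for each $h\geq0$ some polynomial of degree less than $L_h$, with coefficients in $\{-1,0,1\}$, has a zero of order exactly $h$ at $1$.
\end{lem}

The following lemma shows that no odd prime demands many more nodes than Theorem \ref{thmUpper} does.

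\begin{lem}\label{lemLocal}
If $d$ is larger than an absolute constant, then for every odd prime $\ell$ and every $v\geq1$ there are integers $\alpha_1,\beta_1,\dots,\alpha_K,\beta_K$, with $2K\leq n_d+30\,d^23^{d/6}$, such that
\[
(-1)^k-1+2\sum_{j=1}^K\bigl(\alpha_j^k-\beta_j^k\bigr)\equiv0\pmod{\ell^v}\qquad\text{for }1\leq k<d .
\]
\end{lem}

The last ingredient solves the real equations.

\begin{lem}\label{lemReal}
If $d$ is larger than an absolute constant and $n\geq n_d$, then there is a set $I$ of $d-1$ indices in $(n/2,n)$ with the following property. For every $\rho\in\mathbb{R}^{d-1}$ with $\|\rho\|_\infty\leq n^{-13}$ there are real numbers $\xi_i$, $i\in I$, such that $|\xi_i-x_i|\leq2n^6\|\rho\|_\infty$ and
\[
\sum_{i\in I}2\gamma_i\bigl(\xi_i^k-x_i^k\bigr)=\rho_k\qquad\text{for }1\leq k<d .
\]
\end{lem}

These lemmas are proved in section \ref{subLemmas}.

\subsection{Proofs of Theorems \ref{thmUpper} and \ref{thmWindow}}

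Suppose that $\dg\geq d$, and take $N$ not divisible by $3$. By \eqref{equiv}, $F=(z-1)^dG$ for a Laurent polynomial $G$. For $j=0,1,2$ let $c_j$ be the sum of the $2\gamma_i$ with $m_i\equiv j\pmod3$. Then $F\equiv c_0+c_1z+c_2z^2\pmod{z^3-1}$. The only odd coefficients $2\gamma_i$ are those of $m_0=-N$ and $m_n=N$, and these two integers lie in different nonzero classes modulo $3$. Hence
\begin{equation}\label{classes}
c_0\text{ is even},\qquad c_1\text{ and }c_2\text{ are odd},\qquad c_0+c_1+c_2=0,\qquad|c_0|+|c_1|+|c_2|\leq2n .
\end{equation}

{\bf Proof of Theorem \ref{thmUpper}.} If $d=2e+1$ then \eqref{cube} shows that $3^e$ divides each $c_j$. Since $c_1$ and $c_2$ are not zero, $2n\geq2\times3^e=2n_d$.

If $d=2e+2$ then $F\equiv3^e(z-1)^2H\pmod{z^3-1}$ for a Laurent polynomial $H$. Modulo $3$ and $z^3-1$ we have $(z-1)^2H\equiv H(1)(1+z+z^2)$. Thus the integers $c_j':=c_j/3^e$ are congruent to each other modulo $3$. If $c_0'\neq0$ then \eqref{classes} gives $\sum|c_j'|\geq2+1+1$. If $c_0'=0$ then $c_1'$ and $c_2'$ are nonzero multiples of $3$, and $\sum|c_j'|\geq6$. In both cases $2n\geq4\times3^e=2n_d$. \qed

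{\bf Proof of Theorem \ref{thmWindow}.} Write $d=2e+1=3h+2$. We must show that $n\geq3^e+3^{h/2}$, so we may assume that $n<2\times3^e$. As $3^e$ divides the $c_j$, \eqref{classes} forces $c_0=0$ and $c_1=-c_2=\pm3^e$.

Let $\zeta$ be a primitive ninth root of unity and $\omega:=\zeta^3$. Then $|F(\omega)|=3^e\sqrt3=|\omega-1|^d$, and so $|G(\omega)|=1$. It follows that $3$ does not divide $G(1)$, because otherwise $\omega-1$ would divide $G(\omega)$ in $\Z[\omega]$.

Since $(\omega-1)^2$ divides $3$, the number
\[
U:=\frac{(\zeta-1)^3}{\omega-1}=1-\frac{3\zeta(\zeta-1)}{\omega-1}
\]
belongs to $\Z[\zeta]$ and is congruent to $1$ modulo $\omega-1$. Both $3$ and $(\zeta-1)^3$ are multiples of $\omega-1$, and therefore
\[
\frac{F(\zeta)}{(\omega-1)^h}=U^h(\zeta-1)^2G(\zeta)\equiv G(1)\,(1+\zeta+\zeta^2)\pmod{\omega-1}.
\]
The ring $\Z[\zeta]$ is free over $\Z[\omega]$ with basis $1,\zeta,\zeta^2$. In this basis the first coordinate of $F(\zeta)$ is $2V$, where
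\[
V:=\sum_{3\mid m_i}\gamma_i\,\omega^{m_i/3}.
\]
Only interior nodes occur in this sum, so its coefficients are $\pm1$. The congruence above shows that $2V$ is a nonzero multiple of $(\omega-1)^h$. So is $V$, because $2$ is prime to $\omega-1$. Hence $|V|\geq3^{h/2}$, and at least $3^{h/2}$ of the $m_i$ are divisible by $3$. We conclude that $2n\geq|c_1|+|c_2|+2\times3^{h/2}$. \qed

\subsection{Proof of Theorem \ref{thmMain}}

Fix $r$ and let $A:=r+11$. Asymptotic notation refers to $d\to\infty$. It may depend on $r$ and is uniform for $n$ in \eqref{range}, where $\log n$ has the same order as $d$. We assume throughout that $d$ is large.

\medskip
{\it Step 1: the parameters.} Let $L:=\max_{h\leq Ad}L_h=n^{o(1)}$. For $1\leq k<d$, Lemma \ref{lemProuhet} gives $\sigma_{k,j}\in\{-1,0,1\}$, $0\leq j<L$, such that
\begin{equation}\label{sigma}
\sum_j\sigma_{k,j}\,j^h=0\quad\text{for }0\leq h<A(k-1),\qquad\kappa_k:=\sum_j\sigma_{k,j}\,j^{A(k-1)}>0 .
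\end{equation}
Define
\[
M_d:=1,\qquad M_k:=2k\kappa_kM_{k+1},\qquad M:=M_1,
\]
\[
W:=(2n^A)^d,\qquad R_1:=2ndM,\qquad R_{k+1}:=3ndWR_k ,
\]
and let $N=2^p$ be the least power of two with $N\geq n^AR_d$. Since $\kappa_k\leq L^{Ad}$, we have $\log M=o(d^3)$. Since $\log W=O(d^2)$, it follows that $p=O(d^3)=O(\log^3n)$.

\medskip
{\it Step 2: the switches.} We build one switch for each $k$ with $1\leq k<d$, each sign $\pm$ and each integer $e\geq0$ such that $M_k2^e\leq R_kN^{k-1}$. As $R_k\leq N$, there are at most $2d(dp+1)=O(d^5)$ switches.

Given $(k,\pm,e)$, let $s\geq1$ be the largest power of two with $s\leq Nn^{-A}$ and $s^{k-1}\leq2^e$, and put
\[
u:=\pm M_{k+1}\,2^e/s^{k-1}.
\]
This is an integer multiple of $M_{k+1}$. If $(2s)^{k-1}>2^e$ then $|u|\leq2^dM$. Otherwise $2s>Nn^{-A}$, and $|u|\leq R_k(N/s)^{k-1}\leq R_k(2n^A)^{k-1}$. In both cases
\begin{equation}\label{ubound}
|u|\leq WR_k\leq Nn^{-A}.
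\end{equation}

Give each switch its own block of even indices $i_0,i_0+2,\dots,i_0+2L-2$ in $[2,n/4]$. The blocks can be taken disjoint, and their union $\Gamma$ has $O(d^5L)=n^{o(1)}$ elements. Consider the Taylor polynomial of degree $A-1$, at $j=0$, of the function $j\mapsto-N\cos((i_0+2j)\pi/n)$. Round its coefficients to integers, call the result $T$, and let
\[
y(j):=T(j)+s\,j^A .
\]
When the switch is {\it off}, we set $m_{i_0+2j}:=y(j)+u$ if $\sigma_{k,j}=-1$, and $m_{i_0+2j}:=y(j)$ otherwise. To turn it {\it on} is to add $\sigma_{k,j}u$ to $m_{i_0+2j}$ for every $j$. Taylor's theorem and \eqref{ubound} show that, in both states,
\begin{equation}\label{close}
|m_i-Nx_i|\leq N(2\pi L/n)^A+AL^A+Nn^{-A}(L^A+1)\leq Nn^{-A+o(1)}\qquad\text{for }i\in\Gamma .
\end{equation}

Turning the switch on adds to $S_h$ the number
\[
2\sum_j\sigma_{k,j}\bigl((y(j)+u)^h-y(j)^h\bigr)=2\sum_{g=0}^{h-1}\binom hg u^{h-g}\sum_j\sigma_{k,j}\,y(j)^g .
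\]
The polynomial $y^g$ has degree $Ag$ and leading coefficient $s^g$. By \eqref{sigma}, the inner sum is zero for $g<k-1$ and equals $\kappa_ks^{k-1}$ for $g=k-1$. Therefore the switch does not change $S_h$ for $h<k$, and it changes $S_k$ by
\begin{equation}\label{effect}
2k\kappa_k\,u\,s^{k-1}=\pm M_k2^e .
\end{equation}
All switches stay off until Step 5.

\medskip
{\it Step 3: a real solution.} Put $\xi_i:=m_i/N$ for $i\in\Gamma$. By \eqref{close}, these numbers lie in $[-1,1]$, and
\[
\rho_k:=-\sum_{i\in\Gamma}2\gamma_i\bigl(\xi_i^k-x_i^k\bigr)
\quad\text{satisfies}\quad|\rho_k|\leq2d\,|\Gamma|\,n^{-A+o(1)}\leq n^{1-A}\leq n^{-13}
\]
for $1\leq k<d$. The set $I$ of Lemma \ref{lemReal} is disjoint from $\Gamma$. Define $\xi_i$ by that lemma for $i\in I$, and put $\xi_i:=x_i$ for the remaining indices. The Chebyshev points satisfy \eqref{moments}, because $d\leq n$. Hence
\begin{equation}\label{realSol}
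\sum_{i=0}^n2\gamma_i\,\xi_i^k=0\quad\text{for }1\leq k<d,\qquad\text{and}\qquad|\xi_i-x_i|\leq2n^{7-A}\quad\text{for all }i .
\end{equation}

\medskip
{\it Step 4: the congruences.} We now choose residues modulo $M$ for the $m_i$ with $0<i<n$ and $i\notin\Gamma$, so that $M$ divides $S_1,\dots,S_{d-1}$. By the Chinese remainder theorem we may treat each prime power $\ell^v$ in the factorization of $M$ separately.

There are $\lfloor(n-1)/2\rfloor$ even interior indices, with $2\gamma_i=2$, and $\lfloor n/2\rfloor$ odd ones, with $2\gamma_i=-2$. For each $i\in\Gamma$, give the residue $m_i$ to one odd index. This cancels the contribution of $\Gamma$ to every $S_k$. If $n$ is even, give the residue $N$ to one more odd index. For either parity of $n$, the end points and the indices used so far contribute $(-N)^k-N^k$ to $S_k$ modulo $\ell^v$.

There remain $K':=\lfloor(n-1)/2\rfloor-|\Gamma|$ indices of each parity, and \eqref{range} gives
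\[
2K'\geq n-2-2|\Gamma|\geq n_d+30\,d^23^{d/6}.
\]
If $\ell$ is odd, take $K\leq K'$, $\alpha_j$ and $\beta_j$ from Lemma \ref{lemLocal}. Give the residues $N\alpha_j$ to $K$ even indices, the residues $N\beta_j$ to $K$ odd indices, and the residue $0$ to the rest. If $\ell=2$, give the residue $0$ to all remaining indices, and note that $2^v$ divides $N$ because $2^v\leq M\leq N$. In both cases $\ell^v$ divides $S_1,\dots,S_{d-1}$.

For each interior $i\notin\Gamma$, let $m_i$ be an integer in the chosen class with $|m_i-N\xi_i|\leq M$. Since $M/N\leq n^{-A}$, \eqref{close} and \eqref{realSol} give $|m_i/N-x_i|\leq n^{-r}$ for all $i$, whatever the states of the switches. Consecutive Chebyshev points are at least $1-\cos(\pi/n)\geq2/n^2$ apart, so the nodes $m_i/N$ satisfy \eqref{sorted}. In particular $|m_i|\leq N$, and \eqref{realSol} yields
\[
|S_k|\leq2nkMN^{k-1}\leq R_1N^{k-1}\qquad\text{for }1\leq k<d .
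\]

\medskip
{\it Step 5: turning switches on.} We prove by induction on $k=1,\dots,d$ that, using only switches with first label less than $k$, we can reach a configuration in which
\begin{equation}\label{invariant}
S_h=0\ \ \text{for }h<k,\qquad M_k\mid S_h\ \text{ and }\ |S_h|\leq R_kN^{h-1}\ \ \text{for }k\leq h<d .
\end{equation}
Step 4 is the case $k=1$. Suppose that \eqref{invariant} holds for some $k<d$, and write the integer $|S_k|/M_k$ as a sum of distinct powers $2^e$. Each of these satisfies $M_k2^e\leq R_kN^{k-1}$, so the switches $(k,\pm,e)$ exist. For each such $e$, turn on the one whose sign is opposite to that of $S_k$.

By \eqref{effect}, $S_k$ becomes zero, and $S_1,\dots,S_{k-1}$ remain zero. Each $m_i$ moves at most once, by a multiple of $M_{k+1}$ of size at most $WR_k$. Thus, for $k<h<d$, the sum $S_h$ changes by a multiple of $M_{k+1}$ of size at most $2ndWR_kN^{h-1}$. Since $M_{k+1}$ divides $M_k$ and $R_k+2ndWR_k\leq R_{k+1}$, we obtain \eqref{invariant} for $k+1$.

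The case $k=d$ and \eqref{equiv} prove the theorem. \qed

{\bf Proof of Corollary \ref{corMain}.} Let $n$ be large and $d:=D(n)$. Then
\[
\tfrac32\,n_{d-1}\leq n_d\leq n<n_{d+1}=3n_{d-1}.
\]
Hence Theorem \ref{thmMain} always applies with $d-1$, and it applies with $d$ unless $n<n_d+31d^23^{d/6}$. Theorem \ref{thmUpper} gives $D^*(n)\leq d$. Since $n_d$ has order $3^{d/2}$, summing over the $d$ with $n_d\leq X$ bounds the number of exceptions by $O(X^{1/3}\log^2X)$.

For the lower bound, take the largest $d\equiv5\pmod6$ with $2n_d\leq X$. By Theorem \ref{thmWindow}, every $n$ in $[n_d,\,n_d+3^{(d-2)/6})$ is an exception. Binary fractions are decimal fractions, and decimal fractions have denominators prime to $3$, so the same proof covers them. \qed

\subsection{Proof of Theorem \ref{thmFirst}}

Write $x_i=-\cos\theta_i$ and $\xh_i=-\cos(\theta_i+\Delta_i)$, with $\theta_i=i\pi/n$ and $\theta_i+\Delta_i\in[0,\pi]$. Then $\Delta_0=\Delta_n=0$. We use a test function which, to first order, detects only $\Delta_1$.

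\begin{lem}\label{lemTest}
For $n\geq50$ there is a polynomial $g$ in $\cos\theta$, of degree less than $n$, whose derivatives with respect to $\theta$ satisfy
\[
g'(\theta_1)=-n/2,\qquad g'(\theta_i)=0\ \text{ for }i\neq1,\qquad|g''|\leq n^2/\pi ,
\]
and such that $\sum_i|\gamma_i\,g(\theta_i)|\leq2$.
\end{lem}

The $\nu_i$ are proportional to the coefficients of the divided difference of order $n$ at the $\xh_i$. The same holds for the $\gamma_i$ at the $x_i$. Hence $\sum_i\nu_i\,g(\theta_i+\Delta_i)=0=\sum_i\gamma_i\,g(\theta_i)$. Taylor's theorem gives points $\tau_i$ such that
\begin{equation}\label{taylor}
\frac n2\,\nu_1\Delta_1=\sum_i(\nu_i-\gamma_i)\,g(\theta_i)+\frac12\sum_i\nu_i\,g''(\tau_i)\,\Delta_i^2 .
\end{equation}
The right-hand side of \eqref{firstBound} is less than $1$, so we may assume that $\err<1$. Then
\[
|\nu_1|\geq\frac1{1+\err},\qquad|\nu_i|\leq\frac1{1-\err},\qquad|\nu_i-\gamma_i|\leq\frac{\err\,|\gamma_i|}{1-\err},
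\]
and \eqref{taylor} leads to
\begin{equation}\label{almost}
\frac{1-\err}{1+\err}\times\frac n2\,|\Delta_1|\leq2\err+\frac{n^2}{2\pi}\sum_i\Delta_i^2 .
\end{equation}

For $0<i<n$ we have $\sin\theta_i\geq2/n$. Thus, for $x$ between $x_i$ and $\xh_i$,
\[
\bigl|(1-x^2)-\sin^2\theta_i\bigr|\leq2\delta\leq0.005\sin^2\theta_i .
\]
We apply the mean value theorem to $\arccos$, and use $\sin\theta_1\leq\pi/n$ and $\sum_{i=1}^{n-1}\sin^{-2}\theta_i=(n^2-1)/3$. This gives
\[
\frac n2\,|\Delta_1|\geq Y:=0.158\,n^2|\xh_1-x_1|\qquad\text{and}\qquad\frac{n^2}{2\pi}\sum_i\Delta_i^2\leq0.054\,n^4\delta^2 .
\]
Since $(1-\err)/(1+\err)\geq1-2\err$, \eqref{almost} implies $(2+2Y)\,\err\geq Y-0.054\,n^4\delta^2$. As $0\leq Y\leq0.002$, we get $\err\geq Y/2.004-0.027\,n^4\delta^2$, and \eqref{firstBound} follows. \qed

\subsection{Proofs of the lemmas}\label{subLemmas}

{\bf Proof of Lemma \ref{lemMoments}.} Let $\mu_k$ be the sum in \eqref{moments}. For $f(t)=t^j$,
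\[
q(t)\bigl(f(t)-b_n(t;f)\bigr)=\sum_i\gamma_i\,\frac{t^j-\xh_i^{\,j}}{t-\xh_i}=\sum_{k<j}\mu_k\,t^{j-1-k}.
\]
This proves the first claim. The second one follows from the expansion $q(t)=\sum_{k\geq0}\mu_kt^{-k-1}$ at infinity. \qed

{\bf Proof of Lemma \ref{lemProuhet}.} In this proof all polynomials have coefficients in $\{-1,0,1\}$, and ``order'' means the exact order of the zero at $1$. If $P_1$ and $P_2$ have degrees less than $B_1$ and $B_2$, then $P_1(z)P_2(z^{B_1})$ also has such coefficients. Its degree is less than $B_1B_2$, and its order is the sum of the two orders.

Fix a large integer $g$ and let $B:=g^3$. To each subset of $\{0,\dots,B-1\}$ associate its power sums with exponents $0,\dots,g-1$. There are at most $(B^g+1)^g<2^B$ such vectors, so two different subsets have the same one. The difference of their generating polynomials has degree less than $B$ and order $g'$, with $g\leq g'<B$.

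Write $h=ig'+j$ with $0\leq j<g'$. Combining $i$ copies of this polynomial and $j$ copies of $1-z$, we obtain order $h$ and degree less than $B^{h/g}2^B$. Hence the least admissible $L_h$ satisfies $\limsup(\log L_h)/h\leq3(\log g)/g$. Now let $g\to\infty$. \qed

{\bf Proof of Lemma \ref{lemLocal}.} Let $Q$ be the least power of $\ell$ with $Q\geq d$, so that $\ell\leq Q<\ell d$. Let $J$ be the ideal of $\Z[z,z^{-1}]$ generated by $(z-1)^d$ and $w:=z^Q-1$. We also use the ring
\[
\mathcal{R}:=\Z[z,z^{-1}]/\bigl((z-1)^d\bigr),
\]
which has the two $\Z$-bases $\{z^j\}_{0\leq j<d}$ and $\{(z-1)^j\}_{0\leq j<d}$. A Laurent polynomial belongs to $J$ if and only if its image lies in $w\mathcal{R}$. Since $w\equiv(z-1)^Q\pmod\ell$, we have $w\in\ell\mathcal{R}$.

Call a Laurent polynomial $E$ {\it admissible} if $E(1)=0$ and $E\equiv z^{-1}+z\pmod2$. Such an $E$ can be written as
\begin{equation}\label{adm}
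E=z^{-1}-z+2\sum_{j=1}^{K_0}\bigl(z^{\alpha_j}-z^{\beta_j}\bigr)\qquad\text{with}\qquad2K_0\leq\|E\|/2+1 .
\end{equation}
We claim that
\begin{equation}\label{claim}
J\text{ contains an admissible }E\text{ with }\|E\|\leq2n_d+54\,d^23^{d/6}.
\end{equation}

{\it The claim implies the lemma.} This is a version of Hensel's lifting. For integers $c,t\geq0$ we have
\begin{equation}\label{lift}
(1+w)^{c\ell^t}\equiv1+c\ell^tw\pmod{\ell^{t+1}w\mathcal{R}}.
\end{equation}
For $t=0$ this holds because $w^2\in\ell w\mathcal{R}$. The induction step follows from $(1+X)^\ell\equiv1+\ell X\pmod{\ell^2X\mathcal{R}}$, which is valid for $X\in\ell\mathcal{R}$ and $\ell\geq3$.

We deduce that, for each $t$, every element of $w\mathcal{R}$ is congruent modulo $\ell^tw\mathcal{R}$ to a sum
\[
\Sigma=\sum_{j=0}^{d-1}\bigl(z^{j+Qh_j}-z^j\bigr)\qquad\text{with integers }h_j .
\]
This is trivial for $t=0$. By \eqref{lift} and $z^Q\equiv1\pmod{\ell\mathcal{R}}$, adding $c_j\ell^t$ to each $h_j$ changes $\Sigma$ by $\ell^tw\sum_jc_jz^j$ modulo $\ell^{t+1}w\mathcal{R}$. The sums $\sum_jc_jz^j$ with $0\leq c_j<\ell$ cover $\mathcal{R}/\ell\mathcal{R}$, so we can pass from $t$ to $t+1$.

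Apply this with $t=v$ to the element $-\frac{\ell^v+1}2E$ of $w\mathcal{R}$. We obtain $E+2\Sigma\in\ell^v\mathcal{R}$. The polynomial $E+2\Sigma$ has the form \eqref{adm} with $K=K_0+d$ pairs of terms, and
\[
2K\leq n_d+27\,d^23^{d/6}+1+2d\leq n_d+30\,d^23^{d/6}.
\]
Its first $d$ Taylor coefficients at $1$ are divisible by $\ell^v$. Since $m^k$ is an integer combination of $\binom m0,\dots,\binom mk$, the congruences of the lemma follow.

\medskip
{\it A criterion for membership in $J$.} Let $Y$ be a Laurent polynomial with $Y(1)=0$. Suppose that $\phi(\zeta):=Y(\zeta)/(\zeta-1)^d$ is an algebraic integer for every $Q$-th root of unity $\zeta\neq1$. Then $QY\in J$. To see this, put $\phi(1):=0$ and
\[
G(z):=\sum_{j=0}^{Q-1}\Bigl(\sum_{\zeta^Q=1}\phi(\zeta)\,\zeta^{-j}\Bigr)z^j .
\]
The coefficients of $G$ are algebraic integers fixed by Galois conjugation, so they lie in $\Z$. Fourier inversion gives $G(\zeta)=Q\phi(\zeta)$. Thus $QY-(z-1)^dG$ vanishes at all $Q$-th roots of unity and is a multiple of $w$.

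If $\zeta$ has order $\ell^j$, then $\ell$ is a unit times $(\zeta-1)^{\ell^{j-1}(\ell-1)}$. The criterion therefore gives
\begin{equation}\label{members}
Q\,\ell^{\lceil d/(\ell-1)\rceil}(z^{-1}-z)\in J,\qquad\text{and}\qquad Q\,3^{\lceil d/6\rceil}(z^3-1)\in J\ \text{ if }\ell=3 .
\end{equation}
For the second element we used that $z^3-1$ vanishes at the roots of order $3$. We now prove \eqref{claim} in three cases.

\medskip
{\it The case $\ell=3$.} Put $E_0:=3^e(z^{-1}-z)$ if $d=2e+1$, and $E_0:=3^e(z^{-1}-2+z)$ if $d=2e+2$. Then $E_0$ is admissible and $\|E_0\|=2n_d$. By \eqref{cube}, there is a Laurent polynomial $H$ such that $E:=E_0+(z^3-1)H$ is a multiple of $(z-1)^d$.

Let $B:=Q\,3^{\lceil d/6\rceil}$. By \eqref{members}, $E$ stays in $J$ when we reduce $H$ modulo $w$ and modulo $B$. Since $B$ is odd, we may assume that $H$ has at most $Q$ terms, with even coefficients of size at most $B$. Then $E$ is admissible, and $\|E\|\leq2n_d+2QB\leq2n_d+54\,d^23^{d/6}$.

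\medskip
{\it The case $5\leq\ell<d^4$.} The first element in \eqref{members} is admissible. Its norm is at most $2d\ell^2\,\ell^{d/(\ell-1)}\leq2d^9\,5^{d/4}$. This is less than $2n_d$ for large $d$, because $5^{1/4}<3^{1/2}$.

\medskip
{\it The case $\ell\geq d^4$.} Here $Q=\ell$. In $\mathcal{R}$ we have $w=\ell(z-1)(1+(z-1)X)$ for some $X$, and the last factor is a unit because $z-1$ is nilpotent. Thus $w\mathcal{R}=\ell(z-1)\mathcal{R}$. As $k!$ is invertible modulo $\ell$ for $k<d$, an $E$ of the form \eqref{adm} with $2d$ pairs of terms lies in $J$ provided that
\[
\sum_{j=1}^{2d}\bigl(\alpha_j^k-\beta_j^k\bigr)\equiv\frac{1-(-1)^k}2\pmod\ell\qquad\text{for }1\leq k<d .
\]
Weil's bound \cite{WEIL} states that $\bigl|\sum_{x\bmod\ell}\exp(2\pi\mathrm{i}P(x)/\ell)\bigr|\leq(h-1)\sqrt\ell$ for every polynomial $P$ modulo $\ell$ of degree $h$, with $1\leq h<\ell$. For $h<d$ this is at most $\ell^{3/4}$. By the orthogonality of additive characters, the number of solutions of our system modulo $\ell$ is at least
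\[
\ell^{1-d}\bigl(\ell^{4d}-\ell^{d-1}\,\ell^{3d}\bigr)>0 .
\]
The resulting $E$ is admissible and $\|E\|\leq2+8d$. \qed

{\bf Proof of Lemma \ref{lemReal}.} The gaps between Chebyshev points are at most $\pi/n$. For $1\leq j<d$ we can thus choose a point $z_j=x_{i_j}$ within $1/(4d)$ of $j/d$. Let $I:=\{i_1,\dots,i_{d-1}\}$. We have $0<z_j<1$ and $|z_j-z_{j'}|\geq|j-j'|/(2d)$.

Define $\Phi_k(\xi):=\sum_j2\gamma_{i_j}\xi_j^k$ for $1\leq k<d$, and let $B$ be the Jacobian matrix of $\Phi$ at $z=(z_j)$. Its entries are $\pm2kz_j^{k-1}$, with signs depending only on $j$. Row $j$ of the inverse of the Vandermonde matrix $(z_j^{k-1})$ consists of the coefficients of the $j$-th Lagrange polynomial. Therefore
\[
\|B^{-1}\|_\infty\leq\max_j\prod_{j'\neq j}\frac{2}{|z_j-z_{j'}|}\leq\max_j\frac{(4d)^{d-2}}{(j-1)!\,(d-1-j)!}\leq\frac{(8d)^{d-2}}{(d-2)!}\leq22^d\leq n^6 .
\]
The last inequality holds for large $d$ because $n^6\geq27^{d-1}$.

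On $[-1,1]^{d-1}$ the Jacobian of $\Phi$ has Lipschitz constant at most $2d^3$ in the sup norm. This cube contains the ball with center $z$ and radius $2n^6\|\rho\|_\infty\leq2n^{-7}$. On that ball, the map
\[
\xi\mapsto\xi-B^{-1}\bigl(\Phi(\xi)-\Phi(z)-\rho\bigr)
\]
has Lipschitz constant at most $4d^3/n\leq1/2$, and it moves the center by at most half the radius. Hence it has a fixed point in the ball, and this point solves the equations. \qed

{\bf Proof of Lemma \ref{lemTest}.} Let $\alpha:=\pi/n$ and
\[
g(\theta):=\sum_{k=1}^{n-1}\frac{\sin k\alpha}k\,\bigl(\cos k\theta-(-1)^k\bigr).
\]
Then $g(\pi)=0$, and the Christoffel--Darboux identity gives
\[
g'(\theta)=-\sum_{k=1}^{n-1}\sin k\alpha\,\sin k\theta=\frac{\sin\alpha\,\sin n\theta}{2(\cos\alpha-\cos\theta)} .
\]
This yields the values of $g'(\theta_i)$. Moreover, $|g''|\leq\sum_kk\sin k\alpha=\frac n2\cot\frac\alpha2\leq n^2/\pi$.

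For $\theta>\alpha$ the denominator above is positive and increasing. Hence, for $1\leq i<n$, the increments $g(\theta_{i+1})-g(\theta_i)$ have sign $(-1)^i$ and decreasing absolute values. Summing them from $i$ to $n-1$ shows that $\gamma_i\,g(\theta_i)\leq0$ for all $i\geq1$. Since $\sum_i\gamma_i\,g(\theta_i)=0$, and $(\sin y)/y$ decreases on $[0,\pi]$,
\[
\sum_{i=0}^n|\gamma_i\,g(\theta_i)|=g(0)=\sum_{\substack{0<k<n\\ k\text{ odd}}}2\alpha\,\frac{\sin k\alpha}{k\alpha}\leq2\alpha+\int_0^\pi\frac{\sin y}y\,dy\leq0.126+1.852<2 .
\]
\qed

\section{The entries of Table \ref{tabFirst}}

The second and third columns of this table do not come from experiments. The cosine series gives, to more than four decimal places for $n\geq10^3$,
\[
2^{53}(1+x_1)\approx10^{16}\left(\frac{4.444874670304024}{n^2}-\frac{3.655762884}{n^4}+\frac{1.2027}{n^6}\right).
\]
For $n=10^3,10^4,10^5,10^6$ the values are
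\[
44448710145.4234,\qquad444487463.3746,\qquad4444874.6699,\qquad44448.7467 .
\]
The second column lists their distances to $\Z$. The third one follows from \eqref{firstBound} with $\delta\leq2^{-49}$, for which $n^2\delta<0.002$. Both columns are rounded down.

\end{document}
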